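# The Cost of the Constraint in Best Monotone Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $r$-monotone function $f$, the error $E_n^{(r)}(f)$ of best uniform approximation by polynomials with nonnegative $r$th derivative is compared with the unconstrained error $E_n(f)$. For each $r$ there is an $r$-monotone $C^\infty$ function for which the ratio is at least $n^r(\log n)^{-25r}$ at every large degree $n$. For every $r$-monotone function other than a polynomial, the ratio is $o(n^r)$ along a subsequence. We also determine, within a logarithmic factor, the largest value of $E_n^{(r)}(f)$ over all $r$-monotone $f$ with $E_m(f)\le e^{-\psi(m)}$ for all $m$. Here $\psi$ is concave, $\psi(0)=0$, and $t^{-a}\psi(t)$ is positive and nondecreasing for some $a>0$.

**1. Introduction.** This paper concerns the accuracy lost when a function on $[-1,1]$ is approximated by polynomials which must have its shape. Let $\mathcal P_n$ be the polynomials of degree at most $n$, let $K_r=\{p\in\mathcal P_n: p^{(r)}\ge0\text{ on }[-1,1]\}$ for $1\le r\le n$, and, in the uniform norm, put
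$$E_n(f)=\min_{p\in\mathcal P_n}\|f-p\|,\qquad E_n^{(r)}(f)=\min_{p\in K_r}\|f-p\|,\qquad R_n(f)=\frac{E_n^{(r)}(f)}{E_n(f)}.$$
A continuous function is *$r$-monotone* if its $r$th differences are nonnegative. Thus $r=1$ means nondecreasing and $r=2$ means convex.

In his study of the computation of $E_n^{(r)}(f)$, Lewis [10] asked when the best unconstrained approximation to such a function already lies in $K_r$. This is the case $R_n(f)=1$. We ask how large the loss can be otherwise.

Lorentz and Zeller [11] found $r$-monotone functions with $\limsup R_n(f)=\infty$. Nevertheless, for $r=1,2$ a power rate $E_n(f)=O(n^{-\alpha})$ passes to $E_n^{(r)}(f)$ without loss [9, §11]. For large $r$ this fails, by work of Konovalov and Leviatan [8] and Bondarenko and Prymak [1]. The latter paper gives $R_n(x_+^{r-1})\ge cn^{r-4}$ for $r\ge4$. For rates faster than every power, the only general comparison we know in the literature is the inequality behind Shisha's estimate [9, §5],
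$$E_n^{(r)}(f)\le C\,E_{n-r}(f^{(r)}).\tag{1.1}$$

Our first goal is a comparison theorem for these fast rates. Write
$$s=\min(r,3).$$
Let $\psi$ be as in the abstract. We show that, among $r$-monotone $f$ with $E_m(f)\le e^{-\psi(m)}$ for all $m$, the largest $E_n^{(r)}(f)$ is
$$n^{r-s}\psi(n)^s e^{-\psi(n)},$$
within a factor $O((\log n)^s)$. For monotone and convex approximation the worst-case cost is therefore, up to this factor, the $r$th power of the number of correct digits.

Our second goal is the largest gap which one function can sustain at all degrees. We prove that
$$\max_f\ \liminf_{n\to\infty}\frac{\log R_n(f)}{\log n}=r,\tag{1.2}$$
the maximum being over $r$-monotone functions other than polynomials. Moreover, one function can attain (1.1) within a power of $\log n$ at every large degree, but none other than a polynomial can do so within a constant.

Section 2 studies the kernel dual to the constrained problem. Section 3 proves the comparison theorem. Section 4 gives the upper half of (1.2), and Section 5 constructs the extremal example. The upper estimates divide the interval into two parts, as in DeVore's method [2], but the division is made by the sign of the dual kernel instead of the size of $f^{(r)}$.

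**2. The Dual Kernel.** Put $\varphi(x)=(1-x^2)^{1/2}$, and let $P_m$ be the best approximation to $f$ from $\mathcal P_m$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large. We use the inequalities of Bernstein, Markov and Jackson [3]:
$$|p^{(r)}|\le C\min(m^r\varphi^{-r},m^{2r})\,\|p\|\quad(p\in\mathcal P_m),\tag{2.1}$$
$$E_m(f)\le Cm^{-r}E_{m-r}(f^{(r)})\quad(m\ge r).\tag{2.2}$$

There is also a polynomial $W_n$ of degree at most $n/4$ with
$$(\varphi+1/n)^{-r}\le W_n\le C(\varphi+1/n)^{-r}.$$
Indeed, a shift by $t$ changes $(|\sin\theta|+1/n)^{-r}$ by a factor of at most $(1+n|t|)^r$. It therefore suffices to convolve this function with a suitable multiple of $(\sin(jt/2)/\sin(t/2))^{2r+2}$, where $j=\lfloor n/(4r+4)\rfloor$.

LEMMA 1. *Let $B>r$, and suppose $E_m(f)\le\varepsilon(n/m)^B$ for $m\ge n$. Then $f\in C^r(-1,1)$ and $|f^{(r)}-P_n^{(r)}|\le C\varepsilon n^r\varphi^{-r}$. If $B>2r$, then $f\in C^r[-1,1]$ and $|f^{(r)}-P_n^{(r)}|\le C\varepsilon n^rW_n$.*

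*Proof.* Apply (2.1) to each term of $f-P_n=\sum_{k\ge0}(P_{2^{k+1}n}-P_{2^kn})$.

The next lemma uses the classical device of repeated averaging [6, §1.3].

LEMMA 2. *For each $A>0$ there is $C_A\ge1$ with the following property. Let $1\le\mu\le n$, let $h=C_A(\log n)/\mu\le1$, and let $X\subset[0,\pi]$. There is a continuous $\chi:[-1,1]\to[0,1]$ such that, for $\theta\in[0,\pi]$, $\chi(\cos\theta)=1$ if $\operatorname{dist}(\theta,X)\le h/8$ and $\chi(\cos\theta)=0$ if $\operatorname{dist}(\theta,X)\ge h/2$, and*
$$E_j(\chi)\le n^{-A}e^{-j/\mu}\qquad(\lfloor\mu/4\rfloor\le j\le n).$$

*Proof.* Put $L=\lceil(A+2)\log n\rceil$. Let $\kappa$ be the convolution of the uniform probability densities on the intervals $[-b,b]$, where $b$ takes the values $5e/(\mu i)$, $1\le i\le n$, and also $L$ times the value $4e/\mu$. If $C_A$ is large, $\kappa$ is supported in $[-h/8,h/8]$.

Each density has Fourier transform bounded by $\min(1,1/(b|\xi|))$. Let $\xi>j$ be an integer, so that $\xi>\mu/4$. At least $\min(n,\lfloor5\xi/\mu\rfloor)\ge j/\mu$ factors of the first kind are at most $1/e$. The other factors contribute at most $e^{-L}(\mu/4\xi)^2$. Hence
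$$|\hat\kappa(\xi)|\le n^{-A}e^{-j/\mu}/(16\xi^2).$$
Define $\chi(\cos\theta)$ by convolving $\kappa$ with the indicator of the $h/4$-neighborhood of $X\cup(-X)$ on the circle. Truncating the Fourier series gives the estimate.

We next recall the duality underlying the characterization theorem of Lorentz and Zeller [12]. Since $K_r$ is a convex cone, the Hahn–Banach theorem gives a signed measure $\nu$ on $[-1,1]$ with
$$\|\nu\|\le1,\qquad \int p\,d\nu\ge0\quad(p\in K_r),\qquad E_n^{(r)}(f)=-\int f\,d\nu.$$
This measure annihilates $\mathcal P_{r-1}$. Define the *dual kernel*
$$S(x)=\frac1{(r-1)!}\int(y-x)_+^{r-1}\,d\nu(y).$$
Then $S$ vanishes outside $[-1,1]$, $S^{(r)}=(-1)^r\nu$, and
$$|S^{(j)}(x)|\le(1-|x|)^{r-1-j}\qquad(0\le j<r,\ |x|<1).\tag{2.3}$$
In particular, $\varphi^{-r}|S|\le\varphi^{r-2}$ is integrable.

Taylor's formula gives $\int p\,d\nu=\int p^{(r)}S\,dx$ for polynomials $p$. Under the hypothesis of Lemma 1 this identity passes to the limit $f$. Thus
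$$E_n^{(r)}(f)=-\int f^{(r)}S\,dx,\qquad \int qS\,dx\ge0\quad(q\in\mathcal P_{n-r},\ q\ge0\text{ on }[-1,1]).\tag{2.4}$$

The essential fact is that $S$ is small near the set where it is negative.

LEMMA 3. *Let $1/n\le h\le1/100$ and $\tau=n^{-r-7}$. Suppose every interval of length $h$ in $[0,\pi]$ contains a point $\theta$ with $S(\cos\theta)\ge-\tau$. Put*
$$X=\{\theta\in[0,\pi]:S(\cos\theta)<0\},\qquad U=\{\cos\theta:\theta\in[0,\pi],\ \operatorname{dist}(\theta,X)\le h\}.$$
*Then $\int_U\varphi^{-r}|S|\,dx\le Ch^s$, where $C$ depends only on $r$.*

*Proof.* By (2.3), the angles within $21h$ of $0$ or $\pi$ contribute $O(h^r)$. By symmetry it remains to treat the $h$-neighborhood of $X\cap[20h,\pi/2]$.

Choose a maximal $10h$-separated subset $\theta_1<\theta_2<\cdots$ of $X\cap[20h,\pi/2]$, and put
$$x_i=\cos\theta_i,\quad \varphi_i=\sin\theta_i,\quad \rho_i=h\varphi_i,\quad J_i=\cos[\theta_i-11h,\theta_i+11h].$$
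The $J_i$ cover the part of $U$ in question. On $J_i$ we have $\varphi\asymp\varphi_i$, and $|J_i|\asymp\rho_i$.

Let $H_i$ be the convex hull of $J_i\cup J_{i-s+1}$, or of $J_i\cup\{1\}$ if $i<s$. Let $V_i$ be the total variation of the measure $S^{(s)}$ on $H_i$. We claim that
$$|S|\le C(\rho_i^{s-1}V_i+\tau n^4)\quad\text{on }J_i.\tag{2.5}$$

By hypothesis there are points $y_i^\pm$, with angles in $\theta_i\pm[h,2h]$, at which $S\ge-\tau$. Since $S(x_i)<0$, the claim follows for $s=1$.

Let $s\ge2$. Then $S$ is continuous, so $|S(z_i)|\le\tau$ at some $z_i$ in the closed interval between $x_i$ and $y_i^+$. The $z_i$ are at least $cn^{-2}$ apart. If $i\ge s$, the divided difference of $S$ at $z_{i-s+1},\dots,z_i$ is therefore $O(\tau n^4)$. It is also an average of $S^{(s-1)}/(s-1)!$ over $H_i$. Hence
$$M_i:=\operatorname*{ess\,sup}_{J_i}|S^{(s-1)}|\le V_i+C\tau n^4.$$
This holds for $i<s$ as well, since $S$ vanishes to the right of $1$.

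If $s=2$, integration from $z_i$ gives (2.5). If $s=3$, then $S$ differs on $J_i$ from its tangent line at $x_i$ by at most $C\rho_i^2M_i$. That line is negative at $x_i$. It is at least $-\tau-C\rho_i^2M_i$ at the points $y_i^\pm$, which lie on opposite sides of $x_i$ at distances comparable to $\rho_i$. Its modulus on $J_i$ is therefore at most $C(\tau+\rho_i^2M_i)$, and (2.5) follows again.

The $H_i$ have bounded overlap, and $\varphi\le C\varphi_i$ on $H_i$. Also $\varphi_i\ge1/n$ and $\sum\rho_i\le C$. So (2.5) gives
$$\sum_i\int_{J_i}\varphi^{-r}|S|\le Ch^s\int\varphi^{s-r}\,d|S^{(s)}|+Cn^{-3}.$$
For $r\le3$ the integral on the right is $\|\nu\|\le1$. For $r\ge4$ it is at most $\int\varphi^{r-5}dx<\infty$, by (2.3). Since $n^{-3}\le h^s$, the lemma is proved.

**3. Comparison of the Errors; Sharpness.** We first bound the constrained error at one degree in terms of the unconstrained errors.

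THEOREM 1. *Let $f$ be $r$-monotone, let $0<\mu\le n$, and suppose*
$$E_m(f)\le\varepsilon\Big(\frac n{m+1}\Big)^Be^{(n-m)_+/\mu}\qquad\text{for all }m\ge0.\tag{3.1}$$
*Assume either that $B>2r$, or that $r<B<2r$ and $\mu=n$. Then, for $n\ge n_0(r,B)$,*
$$E_n^{(r)}(f)\le C(r,B)\,\varepsilon\,n^r\Big(\frac{\log n}{\mu}\Big)^s.$$

*Proof.* Put $G=f^{(r)}\ge0$, $n_1=n-\lfloor\mu/4\rfloor$ and $P=P_{n_1}$. By Lemma 1 at degree $n_1$,
$$|G-P^{(r)}|\le C\varepsilon n^r\varphi^{-r}.$$
We also have $P^{(r)}\ge-C\varepsilon n^{2r}$. For $B>2r$ this follows from Lemma 1. In the other case, telescoping through the degrees $\lfloor n_1/2^k\rfloor$ gives
$$\|P^{(r)}\|\le C\varepsilon\sum_{k\ge0}(n/2^k)^{2r}2^{kB}\le C\varepsilon n^{2r}.$$
Thus, for a suitable $C_1$, the polynomial $Q=P^{(r)}+C_1\varepsilon n^rW_n\in\mathcal P_{n-r}$ satisfies
$$Q\ge0,\qquad|Q-G|\le C\varepsilon n^r\varphi^{-r}.\tag{3.2}$$

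Let $A=2r+B+10$ and $h=C_A(\log n)/\mu$. By (2.4) and (3.2),
$$E_n^{(r)}(f)\le\int(Q-G)S\le C\varepsilon n^r.$$
This proves the theorem if $h>1/100$. Assume from now on that $h\le1/100$. For a function $\chi$ from Lemma 2, let $\chi_j$ denote its best approximation of degree $j$.

We check the hypothesis of Lemma 3. Apply Lemma 2 to the midpoint of an interval of length $h$. The polynomial $\chi_{\lfloor n/2\rfloor}+n^{-A}$ is nonnegative, so (2.4) gives $\int\chi S\ge-4n^{-A}$. Since $\int\chi\ge ch^2\ge cn^{-2}$, the kernel cannot be less than $-\tau$ throughout the interval.

Now apply Lemma 2 to the set $X$ of Lemma 3. The resulting $\chi$ equals $1$ where $S<0$ and vanishes outside $U$. Write $P^{(r)}=\sum_{m=r}^{n_1}D_m$, where $D_m=(P_m-P_{m-1})^{(r)}$. By (2.1) and (3.1),
$$\|D_m\|\le C\varepsilon n^{2r+B}e^{(n-m)/\mu}.$$
The polynomial
$$q_0=\sum_{m=r}^{n_1}D_m\chi_{n-m}+C_1\varepsilon n^rW_n\chi_{\lfloor n/2\rfloor}$$
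has degree at most $n-r$, and $\|q_0-\chi Q\|\le\varepsilon$ by Lemma 2. Hence $q=q_0+\varepsilon$ is nonnegative.

Since $(1-\chi)GS\ge0$, we obtain from (2.4), (3.2) and Lemma 3
$$E_n^{(r)}(f)\le-\int\chi GS\le\int(q-\chi G)S\le C\varepsilon n^r\int_U\varphi^{-r}|S|+C\varepsilon\le C\varepsilon n^rh^s.$$
The last step uses $n^rh^s\ge1$. The theorem is proved.

Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, $\psi(0)=0$, and $t^{-a}\psi(t)$ is positive and nondecreasing on $(0,\infty)$ for some $a\in(0,1]$. The functions $ct^a$ are examples.

THEOREM 2. *Let $\psi$ be admissible, and let $\mathcal F$ be the class of $r$-monotone $f$ with $E_m(f)\le e^{-\psi(m)}$ for all $m\ge0$. Then, for all large $n$,*
$$c\,n^{r-s}\psi(n)^s\le e^{\psi(n)}\sup_{f\in\mathcal F}E_n^{(r)}(f)\le C\,n^{r-s}\psi(n)^s(\log n)^s,$$
*where $c$ and $C$ depend only on $r$ and $\psi$.*

*Proof.* Put $\mu=n/\psi(n)$, so that $\mu\ge1/\psi(1)$ and $\mu=o(n)$. Admissibility gives
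$$\begin{aligned}a(n-m)/\mu&\le\psi(n)-\psi(m)\le(n-m)/\mu&&(m\le n),\\ a\psi(n)\log(m/n)&\le\psi(m)-\psi(n)\le(m-n)/\mu&&(m\ge n).\end{aligned}\tag{3.3}$$
For large $n$, every $f\in\mathcal F$ therefore satisfies (3.1) with $B=2r+1$ and $\varepsilon=2^Be^{-\psi(n)}$. Theorem 1 gives the upper bound.

For the lower bound we use Fejér's inequality [5]. Put $\alpha_k=\pi/(k+2)$. Every nonnegative trigonometric polynomial $T$ of degree at most $k$ satisfies
$$\int_{-\pi}^\pi T(u)(\cos\alpha_k-\cos u)\,du\ge0,$$
with equality for
$$F_k(u)=\Big|\sum_{j=0}^k\sin((j+1)\alpha_k)e^{iju}\Big|^2.$$
The mean value of $F_k$ is $(k+2)/2$. Multiplying out gives
$$0\le\hat F_k(k-j)\le\alpha_k^2(j+1)^3\qquad(0\le j\le k).\tag{3.4}$$

Let $d=\lceil\mu\rceil$. Take $v=d$ if $r\le3$ and $v=1$ if $r\ge4$. Put
$$k=\lceil(n+r)/2\rceil+2v,\qquad\sigma=\sin^2(\alpha_k/2),\qquad\sigma'=\sin^2(\alpha_{k+d}/2).$$
With $x=\sin t$, $|t|\le\pi/2$, define
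$$G(x)=F_{k+d}(2t),\qquad V(x)=\cos^{2r}t\,\Big(\frac{\sin vt}{v\sin t}\Big)^4,\qquad S_0(x)=\frac{(x^2-\sigma)V(x)}{\varphi(x)}.$$
Here $G$ and $V$ are even polynomials in $x$, with $G\ge0$ and $0\le V\le1$. Let $f$ be the $r$-fold integral of $G$ from $0$.

Let $q\in\mathcal P_{n-r}$ be nonnegative on $[-1,1]$. Then $(q(x)+q(-x))V(x)$ is a nonnegative trigonometric polynomial of degree at most $k$ in $u=2t$. Since $x^2-\sigma=(\cos\alpha_k-\cos u)/2$, Fejér's inequality gives $\int qS_0\,dx\ge0$. The derivatives of $S_0$ of order less than $r$ vanish at $\pm1$. Integration by parts thus yields
$$E_n^{(r)}(f)\int|S_0^{(r)}|\,dx\ge-\int GS_0\,dx.\tag{3.5}$$

Put $M=\int G\,dt\asymp n$. Where $x^2\le\sigma$ we have $1-V\le Cv^2\sigma$. Using the case of equality for $F_{k+d}$, we get
$$-\int GS_0\,dx=\int G(\sigma-x^2)\,dt+\int G(x^2-\sigma)(1-V)\,dt\ge M(\sigma-\sigma'-Cv^2\sigma^2).$$
This is at least $cd/n^2$, because $\sigma-\sigma'\asymp d/n^3$ and $v^2\sigma^2=o(d/n^3)$.

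Next write $S_0=Z(t)\cos^{2r-1}t$. The $j$th derivative of $\sin vt/(v\sin t)$ is $O(v^j/(1+v|t|))$, and $\sigma\le Cv^{-2}$. Hence
$$|Z^{(j)}(t)|\le Cv^{j-2}(1+v|t|)^{-2}.$$
Each application of $d/dx=(\cos t)^{-1}d/dt$ lowers the power of $\cos t$ by at most two. Therefore
$$\int|S_0^{(r)}|\,dx\le C\sum_{j\le r}\int|Z^{(j)}|\,dt\le Cv^{r-3},$$
and (3.5) gives $E_n^{(r)}(f)\ge cdn^{-2}v^{3-r}$.

It remains to normalize $f$. Its degree is $N=2(k+d)+r\le n+Cd$. By (2.2) and (3.4),
$$E_m(f)\le Cn^{-r-2}(N-m)_+^4\qquad(m\ge n/2).$$
For $m<n/2$ we have $E_m(f)\le\|G\|\le Cn^2$, while $e^{\psi(n)-\psi(m)}\ge e^{a\psi(n)/2}$ exceeds every power of $n$. With (3.3), these bounds give
$$E_m(f)\le Cn^{-r-2}d^4e^{\psi(n)-\psi(m)}\qquad\text{for all }m\ge0.$$
Hence $cn^{r+2}d^{-4}e^{-\psi(n)}f\in\mathcal F$. Its constrained error is at least
$$cn^rd^{-3}v^{3-r}e^{-\psi(n)}=cn^rd^{-s}e^{-\psi(n)}.$$
Since $d\asymp n/\psi(n)$, the lower bound follows.

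**4. Individual Functions.** We now drop every assumption on the decay of $E_n(f)$.

THEOREM 3. *If $f$ is $r$-monotone and is not a polynomial, then*
$$\liminf_{n\to\infty}n^{-r}R_n(f)=0.$$
*If in addition $f\in C^r[-1,1]$, then $\liminf E_n^{(r)}(f)/E_{n-r}(f^{(r)})=0$.*

*Proof.* The second assertion follows from the first and (2.2). Write $E_n=E_n(f)$ and
$$\beta=\liminf\frac{\log(1/E_n)}{\log n}.$$
If $\beta<\infty$, then for each $\delta>0$ we have $E_n=O(n^{-\beta+\delta})$, and $E_n\ge n^{-\beta-\delta}$ infinitely often.

(i) *Suppose $\beta\le r$.* If $\beta<r$, the bound $E_n^{(r)}(f)\le\|f\|$ suffices. If $\beta=r$, then $E_n=O(n^{-1/2})$, so $f\in\operatorname{Lip}\frac14$ by Bernstein's inverse theorem. The Bernstein polynomials of $f$ are $r$-monotone and give $E_n^{(r)}(f)=O(n^{-1/8})$; see [3]. Take $\delta=1/16$.

(ii) *Suppose $r<\beta<\infty$.* Choose $B\ne2r$ with $\max(r,\beta-\frac12)<B<\beta$. Theorem 1, with $\mu=n$ and $\varepsilon=Cn^{-B}$, gives $E_n^{(r)}(f)\le Cn^{r-B-1}\log n$. Take $\delta=1/4$.

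In the remaining cases $\beta=\infty$. Put $B=2r+1$ and
$$\lambda(m)=-\log\max_{j\ge m}(j+1)^BE_j,$$
and scale $f$ so that $\lambda(0)=0$. Then $\lambda$ is nondecreasing and unbounded.

Call $n$ *good* if $(n+1)^BE_n=e^{-\lambda(n)}$. Every $n$ with $\lambda(n+1)>\lambda(n)$ is good. For every $m$ there is a good $n\ge m$ with $\lambda(n)=\lambda(m)$.

(iii) *Suppose $\lambda(M)(\log M)/M\to0$ along a sequence of $M$.* By the last remark we may take each $M$ good. Put $\mu=M/(2\lambda(M))$, and let $n$ minimize $\lambda(m)-m/\mu$ over $0\le m\le M$.

Comparison with $m=M$ gives $n\ge M/2\ge\mu$. Either $n=M$ or $\lambda(n+1)>\lambda(n)$, so $n$ is good. Also $\lambda(n)-\lambda(m)\le(n-m)_+/\mu$ for all $m$. Hence (3.1) holds with $\varepsilon=2^BE_n$, and Theorem 1 gives
$$n^{-r}R_n(f)\le C\big(\lambda(M)(\log M)/M\big)^s\to0.$$

(iv) *Suppose $\lambda(m)\ge cm/\log m$ for all large $m$.* Put $G=f^{(r)}$. By (2.1), the $j$th Fourier coefficient of $G(\cos\theta)$ is $O(e^{-c'j/\log j})$. So the $k$th derivative of this function is at most $(Ck\log k)^k$ in modulus for $k\ge2$.

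Since $\sum1/(k\log k)=\infty$ and $G\not\equiv0$, the Denjoy–Carleman theorem [6, §1.3] excludes zeros of infinite order. Thus $G$ has finitely many zeros.

Given $\delta>0$, choose a polynomial $v$, nonnegative on $[-1,1]$, which exceeds $1$ at these zeros and has $\int v/\varphi<\delta$. For good $n$, Lemma 1 gives
$$|G-P_n^{(r)}|\le C_2n^rE_nW_n,$$
and the right side tends uniformly to $0$. On the set where $v\le1$, $G$ has a positive lower bound. Hence
$$P_n^{(r)}+C_2n^rE_n\,vW_n\ge0$$
for all large good $n$, and this polynomial has degree at most $n-r$.

The $r$-fold integral of $vW_n$ from $0$ is bounded by $C\int(1-|x|)^{r-1}\varphi^{-r}v\le C\delta$. So $R_n(f)\le1+C\delta n^r$ for all large good $n$. As $\delta$ is arbitrary, the proof is finished.

**5. An Extremal Example.** The function will be a sum of narrow peaks, each responsible for one range of degrees. The peaks are built from the Dolph–Chebyshev window [4] and the Poisson kernel
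$$\Pi_\ell(t)=\sum_je^{-\ell|j|}e^{ijt}\le C\min(1/\ell,\ \ell/t^2)\qquad(|t|\le\pi,\ 0<\ell\le1).$$

LEMMA 4. *Let $0<w\le\ell\le1$, and let $b$ be a positive integer. There is an even continuous $2\pi$-periodic function $h\ge0$ such that $0\le\hat h(j)\le e^{-\ell|j|}$, with equality for $|j|\ge b$, and*
$$h(t)\le C\ell^{-1}\exp\big(-b\sqrt{\ell^2+w^2}\big)\qquad(w\le|t|\le\pi).$$

*Proof.* Let $T_b$ be the Chebyshev polynomial and put $\lambda=1/\cos(w/2)$. The operator $x\,d/dx$ has a nonnegative matrix in the Chebyshev basis. Exponentiating, we see that $T_b(\lambda x)$ has nonnegative Chebyshev coefficients.

So $Q(t)=T_b(\lambda\cos(t/2))^2$ is a cosine polynomial of degree $b$ with nonnegative coefficients, and $Q\le1$ for $w\le|t|\le\pi$. Since $\lambda\ge\cosh(w/2)$ and $\cosh x\cosh y\ge\cosh\sqrt{x^2+y^2}$,
$$Q(i\ell)=\sum_\nu\hat Q(\nu)e^{\ell\nu}\ge\tfrac14\exp\big(b\sqrt{\ell^2+w^2}\big).$$
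Take $h=Q\,\Pi_\ell/Q(i\ell)$. The claims about its coefficients follow from
$$\hat h(j)=Q(i\ell)^{-1}\sum_{|\nu|\le b}\hat Q(\nu)e^{-\ell|j-\nu|}.$$

THEOREM 4. *For each $r\ge1$ there is an $r$-monotone $f\in C^\infty[-1,1]$, not a polynomial, such that for all sufficiently large $n$*
$$R_n(f)\ge\frac{n^r}{(\log n)^{25r}}\qquad\text{and}\qquad E_n^{(r)}(f)\ge\frac{E_{n-r}(f^{(r)})}{(\log n)^{25r}}.$$

*Proof.* (i) *The parameters.* For $k\ge1$ write $L=k^{1/4}$ and put
$$N_k=e^L,\quad\ell_k=k^{-5},\quad w_k=\ell_k/L,\quad d_k=k^{-3},\quad\theta_k=\pi/2+1/k.$$
Then $N_{k+1}-N_k\asymp N_k/L^3$.

Let $\psi$ be continuous, with $\psi(0)=0$, slope $1$ on $[0,N_1]$, and slope $\ell_k$ on $[N_k,N_{k+1}]$. It is increasing and concave, hence subadditive. For large $t$ we have $\psi'(t)\asymp\psi(t)/t\asymp(\log t)^{-20}$.

Define $A_k$ by $A_ke^{-\ell_kt}=e^{-\psi(t)}$ on $[N_k,N_{k+1}]$. By concavity,
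$$A_ke^{-\ell_kt}\le e^{-\psi(t)}\qquad(t\ge0).\tag{5.1}$$
The quotient of the $k$th of these exponentials by the $(k-1)$st is $\exp(-(\ell_{k-1}-\ell_k)(N_k-t))$. So, for large $k$,
$$A_ke^{-\ell_kt}\le k^{-5}e^{-\psi(t)}\qquad(0\le t\le N_{k-1}).\tag{5.2}$$

For $N_k\le m\le N_{k+1}$ we also have, with an absolute constant,
$$\sum_{j\ge m}(\log j)^4e^{-\psi(j)}\le CL^{24}e^{-\psi(m)},\qquad\sum_{j\ge m}e^{-2\psi(j)}\le C\ell_k^{-1}e^{-2\psi(m)}.\tag{5.3}$$
Indeed, $\psi'\ge c\ell_k$ on $[m,2m]$, and $\psi(j)-\psi(m)\ge cj/(\log j)^{20}$ for $j\ge2m$.

(ii) *The peaks.* Following Ingham [7], take an even continuous probability density $\omega$, supported in $[-1,1]$, with
$$0\le\hat\omega(\xi)\le C\exp\big(-c|\xi|/\log^2(e+|\xi|)\big).$$
For instance, let $\hat\omega(\xi)=\prod_{j\ge1}(\sin(b_j\xi)/(b_j\xi))^2$, with $b_j$ a small multiple of $1/(j\log^2(j+1))$.

For large $k$, let $h_k$ be given by Lemma 4 with $\ell=\ell_k$, $w=w_k$ and $b=\lfloor N_{k-2}\rfloor$. Put
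$$J=N_{k-1}-N_{k-2},\qquad c_\nu=\hat\omega(d_k\nu),\qquad Z_k=\sum_{|\nu|\le J}c_\nu e^{\ell_k\nu}\ge1,$$
and define
$$H_k(t)=\frac{A_k}{Z_k}\,h_k(t)\sum_\nu c_\nu e^{i\nu t}.$$
On $[-\pi,\pi]$ the last sum equals $(2\pi/d_k)\,\omega(t/d_k)$. Thus $H_k$ is even and nonnegative, and it vanishes for $d_k\le|t|\le\pi$.

Since $b=N_{k+1}(1-O(L^{-3}))$ and $\sqrt{\ell_k^2+w_k^2}\ge\ell_k(1+\frac13L^{-2})$, we have
$$b\sqrt{\ell_k^2+w_k^2}\ge\ell_kN_{k+1}+cN_kL^{-22}.$$
Lemma 4 therefore gives, for large $k$,
$$H_k(t)\le k^{-1}e^{-\psi(N_{k+1})}\qquad(w_k\le|t|\le\pi).\tag{5.4}$$

For $j\ge0$ split
$$\hat H_k(j)=\frac{A_k}{Z_k}\sum_\nu c_\nu\hat h_k(j-\nu)=\beta_k(j)+\gamma_k(j),$$
where $\beta_k$ contains the terms with $|\nu|\le J$. By Lemma 4,
$$0\le\beta_k(j)\le A_ke^{-\ell_kj},\quad\text{with equality for }j\ge N_{k-1}.\tag{5.5}$$

By (5.1) and subadditivity, $A_k\hat h_k(j-\nu)\le e^{-\psi(j)+\psi(|\nu|)}$. For $|\nu|>J$ we have $L\le2\log|\nu|$, so $c_\nu\le C\exp(-c|\nu|/\log^{14}|\nu|)$. This decay dominates the growth of $e^{\psi(|\nu|)}$. Hence, for large $k$,
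$$0\le\gamma_k(j)\le k^{-2}e^{-\psi(j)}.\tag{5.6}$$

(iii) *The function.* Fix a large $k_0$, depending only on $r$, and put
$$g(\cos\theta)=G(\theta)=\sum_{k\ge k_0}\big(H_k(\theta-\theta_k)+H_k(\theta+\theta_k)\big).$$
By (5.1), (5.2), (5.5) and (5.6), the series converges uniformly, and $|\hat G(j)|\le C(\log j)^4e^{-\psi(j)}$ for large $j$. Thus $G\in C^\infty$. Since $G$ vanishes near $0$ and $\pi$, also $g\in C^\infty[-1,1]$.

Let $f^{(r)}=g$. Then $f$ is $r$-monotone. It is not a polynomial, because $g$ vanishes on an interval but not identically.

Given a large $n$, put $m=n-r+1$, choose $k$ with $N_k\le m<N_{k+1}$, and write $D=e^{-\psi(m)}$. Note that $L\asymp\log n$. By (5.3),
$$E_{n-r}(g)\le CL^{24}D.\tag{5.7}$$
Let $p$ be the best approximation to $f$ from $K_r$, and put $E=\|f-p\|$. We shall prove
$$E\ge c\,w_k^{r-1}D.\tag{5.8}$$
Since $w_k=L^{-21}$, this gives $E\ge cL^{-21r-3}E_{n-r}(g)$. Both assertions of the theorem then follow, the first by (2.2). In proving (5.8) we may assume $E\le D$.

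(iv) *Use of the constraint.* Put
$$u(t)=(g-p^{(r)})(\cos(\theta_k+t)),\qquad Y=\{t:2w_k\le|t|\le d_k\}.$$
Integrating the best approximation to $g$ in (5.7) gives $\tilde p\in\mathcal P_n$ with both $\|f-\tilde p\|$ and $\|g-\tilde p^{(r)}\|$ at most $CL^{24}D$. Markov's inequality for $\tilde p-p$ then gives
$$\max|u|\le n^{2r+1}D.\tag{5.9}$$

For $|t|\le2d_k$ only the $k$th peak contributes to $G(\theta_k+t)$. Choose a smooth function $\zeta(x)$, $0\le\zeta\le1$, which equals $1$ on the image of $Y$ under $x=\cos(\theta_k+t)$ and is supported in the image of $\{w_k\le|t|\le2d_k\}$. This can be done with $\int|\zeta^{(r)}|\le Cw_k^{1-r}$.

Integration by parts gives
$$\int\zeta p^{(r)}\le\int\zeta g+CEw_k^{1-r}.$$
Since $p^{(r)}\ge0$, we have $|g-p^{(r)}|\le g+p^{(r)}$. With (5.4) it follows that
$$\int_Y|u|\,dt\le CEw_k^{1-r}+CD/k.\tag{5.10}$$

(v) *A test function.* Let $\rho=e^{-\ell_k}$. Let $F$ be the outer function in the unit disk with $|F(e^{it})|=1$ on $Y$ and $|F(e^{it})|=n^{-2r-2}$ elsewhere. Then $|F|\le1$.

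The integral of $\Pi_{\ell_k}$ over the complement of $Y$ is at most $C(w_k/\ell_k+\ell_k/d_k)\le C/L$. Since $\log n\le2L$, Poisson's formula gives $|F(\rho)|\ge\eta$, where $\eta>0$ depends only on $r$.

Put
$$\Phi(z)=F(z)\Big(\frac{1-\rho^2}{1-\rho z}\Big)^2=\sum_{j\ge0}a_jz^j.$$
Then $|\Phi|\le4$, $\Phi(\rho)=F(\rho)$ and $\sum|a_j|^2\le8\ell_k$. Consider
$$\Lambda=\frac1{2\pi}\int_{-\pi}^\pi u(t)e^{-imt}\Phi(e^{-it})\,dt=\sum_{j\ge0}a_j\hat u(m+j).$$
By (5.9) and (5.10),
$$|\Lambda|\le CEw_k^{1-r}+o(D).\tag{5.11}$$

On the other hand, $p^{(r)}$ has degree less than $m$. So for $j\ge m$,
$$\hat u(j)=\sum_{\kappa\ge k_0}\sum_\pm\big(\beta_\kappa(j)+\gamma_\kappa(j)\big)e^{ij(\theta_k\pm\theta_\kappa)}.$$
We estimate the contributions of these terms to $\Lambda$ in three groups.

First let $\kappa\le k+1$, and write $\delta=\theta_k\pm\theta_\kappa$. Equality holds in (5.5) for $j\ge m$, so $\beta_\kappa$ contributes exactly
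$$A_\kappa e^{-\ell_\kappa m}e^{im\delta}\,\Phi(e^{-\ell_\kappa+i\delta}).$$
The term with $\delta=0$ is $DF(\rho)$. In each of the other $O(k)$ terms, $\delta$ is at distance at least $ck^{-2}$ from $2\pi\mathbb Z$, so the value of $\Phi$ is $O(\ell_k^2k^4)=O(k^{-6})$. By (5.1), their total is $o(D)$.

Next let $\kappa\ge k+2$. By (5.2), (5.5) and the Cauchy–Schwarz inequality, $\beta_\kappa$ contributes at most $C\kappa^{-5}\ell_\kappa^{-1/2}D=C\kappa^{-5/2}D$. The total is again $o(D)$.

Finally, by (5.6), (5.3) and the Cauchy–Schwarz inequality, all the $\gamma_\kappa$ together contribute at most $CD/k_0$, with an absolute constant $C$. We choose $k_0$ so that this is at most $\eta D/4$.

Hence $|\Lambda|\ge\eta D/2$ for large $n$. Comparison with (5.11) proves (5.8), and with it the theorem.

Theorems 3 and 4 together give (1.2). In terms of Lewis's question, there is a $C^\infty$ convex function whose best unconstrained approximations are nonconvex from some degree on, and for which every convex polynomial of the same degree is worse by a factor of at least $n^{2-o(1)}$.

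Two logarithmic gaps remain. We have not tried to minimize the exponent $25r$ in Theorem 4, although Theorem 3 shows that the logarithmic factor cannot be replaced by a constant. We also do not know whether the factor $(\log n)^s$ in Theorem 2 is needed.
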